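\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,parskip,geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HB}{\mathrm{HB}}
\newcommand{\NA}{\mathrm{NA}}
\newcommand{\GD}{\mathrm{GD}}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{\LARGE\bf How Much Faster Can Discrete-Time High-Order Tuners Learn from the Same Regressors?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the heavy ball (HB) and Nesterov (NA) high-order tuners with normalized gradient descent (GD) on the same noise-free linear regression, for constant hyperparameters $0<\beta<1$ and $0<\gamma\le\beta(2-\beta)/8$. The tuners converge on exactly the same regressor sequences as GD with gain $\gamma$. On every finite horizon, the progress $(1-e)/(1+e)$ of HB started at rest, where $e$ is the worst relative error of its integrator state, is within a factor $4/3$ of that of GD with gain $\gamma$. Exponential rates behave differently. For six or more parameters, we find the exact supremum of the factor by which HB can outrun the best constant-gain GD throughout an interval of values of $\beta$. It is a ratio of elliptic integrals, it has order $1/\beta$ on $[\beta/2,\beta]$, and periodic persistently exciting regressors approach it. For NA we give upper and lower bounds that meet as $\gamma\to0$.
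\end{abstract}

\section{Introduction}

An adaptive estimator seldom chooses its data. Its regressors are supplied by the plant and the task, and the designer chooses only the law that processes them. When one law is said to learn faster than another, it therefore matters how much faster it can be on the same data. This paper answers that question for high-order tuners.

High-order tuners originate in \cite{Morse}. Discrete-time versions of the heavy ball (HB) method \cite{Polyak} and of Nesterov's algorithm (NA) \cite{Nesterov} that are stable for time-varying regressors were given in \cite{Gaudio}. They have a gain $\gamma$ and a momentum coefficient $1-\beta$. Cui and Annaswamy \cite{CA} proved that both converge exponentially under persistent excitation. Their simulations show both outrunning normalized gradient descent (GD) with gain $\gamma\beta$ on a common regressor, but their theorems make no comparison with GD.

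Related work treats other comparisons. Worst-case rates over a class of persistently exciting signals are studied for gradient flows in \cite{CMP}. Stability and tracking bounds for momentum LMS with nonstationary data appear in \cite{JZG}. The closest results are \cite{SSB,YYS}, where momentum is shown to act like a rescaled step size for stochastic data and small steps, and \cite{Kidambi}, which gives distributions on which it does not accelerate. These results do not bound the advantage of momentum over all regressor sequences at a fixed gain.

In this paper we study that advantage for noise-free data and constant hyperparameters. For $0<\beta<1$ and $0<\gamma\le\beta(2-\beta)/8$, we prove the following.
\begin{itemize}
\item HB, NA and GD with gain $\gamma$ converge on the same regressor sequences. The excitation hypothesis of \cite{CA} can thus be weakened, for asymptotic convergence, exactly as far as it can for GD.
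\item In a finite-horizon measure of progress (Definition \ref{def:progress}), HB is within a factor $4/3$ of GD with gain $\gamma$, and NA is within a factor $3$. For HB with at least three parameters we find the best constants for each $(\beta,\gamma)$.
\item With at least six parameters, there are periodic persistently exciting regressors on which the exponential rate of HB exceeds that of every constant-gain GD, throughout a prescribed interval of values of $\beta$. We find the supremum of the speed-up exactly. On $[\beta/2,\beta]$ it lies between $1/\beta$ and $4/\beta$, however small $\gamma$ is. For NA with at least four parameters we find it in the limit $\gamma\to0$.
\end{itemize}

The upper bounds come from allowing complex hyperparameters, in the spirit of Herman's subharmonic estimate of Lyapunov exponents \cite{Herman}. The main difficulty is to attain them with real regressors, in a fixed dimension, against all gains of GD at once. We show that the tuner's responses to finite regressor patterns can be multiplied and added, the latter by a device resembling the linear combination of unitaries in \cite{CW}. For HB the responses generate a Banach algebra, and identifying its characters yields the extremal regressors.

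Section \ref{sec:problem} states the problem. Sections \ref{sec:hb} and \ref{sec:na} treat HB and NA. Section \ref{sec:num} evaluates the bounds, and Section \ref{sec:conc} concludes.

\section{Problem Statement}\label{sec:problem}

Consider $y_k=\phi_k^\top\theta^*$ with unknown $\theta^*\in\R^n$. Put
\[
\N_k=1+\|\phi_k\|^2,\qquad \psi_k=\phi_k/\sqrt{\N_k},\qquad H_k=\psi_k\psi_k^\top .
\]
Every sequence with $\|\psi_k\|<1$ arises in this way. The normalized gradient of the squared loss at $\theta$ is $H_k(\theta-\theta^*)$. In $k$ steps, GD with gain $\alpha\in(0,2)$ multiplies the parameter error by
\[
G_k(\alpha)=(I-\alpha H_{k-1})\cdots(I-\alpha H_0).
\]

The tuners of \cite{CA,Gaudio} maintain an estimate $\theta_k$ and an integrator state $\vartheta_k$. With $a=1-\beta$, $x_k=\vartheta_k-\theta^*$, $p_k=\theta_k-\vartheta_k$ and $r_k=\theta_{k+1}-\vartheta_k$, they read
\begin{equation}\label{eq:ht}
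x_{k+1}=x_k-\gamma H_k(x_k+r_k),\qquad p_{k+1}=r_k+\gamma H_k(x_k+r_k),
\end{equation}
where
\[
r_k=ap_k\quad(\HB),\qquad r_k=a\big(p_k-\gamma\beta H_k(x_k+p_k)\big)\quad(\NA).
\]
Let $\Phi_k$ be the matrix taking $(x_0,p_0)$ to $(x_k,p_k)$. Its upper left block $X_k(a,\gamma)$ takes $x_0$ to $x_k$ when the tuner starts at rest, that is, with $\theta_0=\vartheta_0$. This block is a polynomial in $(a,\gamma)$, and $X_k(0,\gamma)=G_k(\gamma)$.

\begin{definition}
The regressor is persistently exciting (PE) if there are $\Delta T$ and $\epsilon>0$ such that $\frac1{\Delta T}\sum_{i=k}^{k+\Delta T-1}|\phi_i^\top w|\ge\epsilon$ for all $k$ and all unit vectors $w$.
\end{definition}

A periodic sequence whose terms span $\R^n$ is PE.

\begin{definition}\label{def:progress}
The progress of an error map $M$ with spectral norm $\|M\|\le1$ is
\[
D(M)=\frac{1-\|M\|}{1+\|M\|}.
\]
\end{definition}

\begin{definition}
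The rate of a tuner is $\mu(\beta,\gamma)=\liminf_k-\frac1k\log\|\Phi_k\|$. The rate $\mu_\GD(\alpha)$ is defined in the same way from $G_k(\alpha)$, and $\mu_\GD^*=\sup_{0<\alpha<2}\mu_\GD(\alpha)$. The speed-up on an interval $\I$ is
\[
S(\I,\gamma)=\sup_{\phi}\ \inf_{\beta\in\I}\frac{\mu(\beta,\gamma)}{\mu_\GD^*},
\]
where the supremum is over all sequences in $\R^n$ with $0<\mu^*_\GD<\infty$.
\end{definition}

Progress describes the early stage of learning, since $D$ is near $1$ whenever the error is small. The rate describes the late stage. We use three classical facts.

\textbf{(F1)} If $M(\zeta)$ is holomorphic on the unit disc with $\|M(\zeta)\|\le1$, and $0<t<1$, then each of $D(M(0))$ and $D(M(t))$ is at most $(1+t)/(1-t)$ times the other. This is the Schwarz--Pick lemma for $u^*M(\zeta)v$, with unit vectors $u,v$ attaining the norm at $0$ or at $t$.

\textbf{(F2)} Let $E\subset(0,1)$ be a nondegenerate compact interval. Let $U$ be continuous on the closed unit disc, equal to $1$ on $E$ and $0$ on the circle, and harmonic elsewhere. There are finite positive measures $\nu,\nu'$ on $E$, with $\nu(E)=U(0)$, such that
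\[
\log|g(0)|\le\int\log|g|\,d\nu,\qquad U(b)=\int\log\Big|\frac{1-tb}{b-t}\Big|\,d\nu'(t),
\]
for every polynomial $g$ bounded by $1$ on the disc. These are the harmonic measure inequality and the Riesz decomposition \cite{Ransford}.

\textbf{(F3)} In a commutative unital complex Banach algebra, $\lim_m\|q^m\|^{1/m}=\max_\chi|\chi(q)|$. The maximum is over the characters, that is, the nonzero multiplicative linear functionals, and these have norm one \cite{Rudin}.

\section{Main Result 1: Exact Limits for the Heavy Ball Method}\label{sec:hb}

We first define the constants. For $0<\beta<1$ and $0<\gamma<2\beta/(2-\beta)$, let
\[
z=\frac{2\gamma(1-\beta)}{\beta(2-\gamma)},\qquad \rho_\gamma=\frac{2-\gamma}{2+\gamma}.
\]
In this range $z<1$ and $a<\rho_\gamma$. In the smaller range $\gamma\le\beta(2-\beta)/8$ of \cite{CA}, we have $z\le2a(1+a)/(15+a^2)<1/4$.

For $\I=[\beta_1,\beta_2]$ with $0<\beta_1<\beta_2<1$, and for $1-\beta_1<\rho\le1$, let
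\begin{equation}\label{eq:Lambda}
s_i=\frac{\rho-1+\beta_i}{\rho+1-\beta_i},\qquad
F(s)=\int_0^s\frac{dt}{\sqrt{(1-t^2)(1-s_1^2t^2/s_2^2)}},\qquad
\Lambda(\I,\rho)=\frac{F(1)}{F(s_2)}.
\end{equation}

\begin{theorem}\label{thm:progress}
Let $0<\beta<1$ and $0<\gamma<2\beta/(2-\beta)$. For every regressor sequence and every $k$, HB satisfies
\[
(1-z)\,D(G_k(\gamma))\le D(X_k)\le\frac{D(G_k(\gamma))}{1-z}.
\]
If $n\ge3$, neither constant can be improved.
\end{theorem}

\begin{theorem}\label{thm:rate}
Let $\I$ be as above and $0<\gamma<2\beta_1/(2-\beta_1)$.

(i) For every regressor sequence, $\inf_{\beta\in\I}\mu_\HB(\beta,\gamma)\le\Lambda(\I,\rho_\gamma)\,\mu_\GD(\gamma)$.

(ii) If $n\ge6$ and $0<\sigma<\Lambda(\I,\rho_\gamma)$, there is a periodic PE regressor with $0<\mu_\GD^*<\infty$ and $\mu_\HB(\beta,\gamma)\ge\sigma\mu_\GD^*$ for all $\beta\in\I$. The same regressor gives this inequality on a neighborhood of $\I\times\{\gamma\}$.

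Hence $S_\HB(\I,\gamma)=\Lambda(\I,\rho_\gamma)$ for $n\ge6$.
\end{theorem}

We begin with a formula for the response to a finite pattern, which leads to Theorem \ref{thm:progress}. We then determine which polynomials can be assembled from such responses, which leads to Theorem \ref{thm:rate}.

\subsection{Progress over a Finite Horizon}

A \emph{word} is a finite sequence $\psi_0,\dots,\psi_{\ell-1}$ of real vectors of norm at most one. Let $\Psi$ have rows $\psi_k^\top$, and let $L_a$ be strictly lower triangular with entries $a^{k-j}\psi_k^\top\psi_j$. We allow complex $a$ and $\gamma\ne0$. For HB with $p_0=0$, the scalars $v_k=\gamma\psi_k^\top(x_k+ap_k)$ satisfy
\[
x_k=x_0-\sum_{j<k}\psi_jv_j,\qquad ap_k=\sum_{j<k}a^{k-j}\psi_jv_j.
\]
So $Zv=\Psi x_0$, and the matrix $X=X_\ell$ of the word is
\begin{equation}\label{eq:X}
X=I-\Psi^\top Z^{-1}\Psi,\qquad Z=\tfrac12I+L_1+Y,\qquad Y=cI-L_a,\qquad c=\tfrac1\gamma-\tfrac12 .
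\end{equation}
For $a=0$ this is the known relation between Kaczmarz sweeps and successive overrelaxation \cite{BE}. Since $\Psi\Psi^\top\preceq I+L_1+L_1^\top$, for any $Y$ making $Z$ invertible we have
\begin{equation}\label{eq:energy}
\|x\|^2-\|Xx\|^2=v^*(Z+Z^*-\Psi\Psi^\top)v\ge v^*(Y+Y^*)v,\qquad v=Z^{-1}\Psi x .
\end{equation}
Summing over subdiagonals gives $\|L_a\|\le|a|/(1-|a|)$ for $|a|<1$. Therefore every word has $\|X\|\le1$ on
\[
\Omega=\Big\{(a,\gamma)\in\C^2:\ |a|<1,\ \gamma\ne0,\ \re\frac2\gamma\ge\frac{1+|a|}{1-|a|}\Big\}.
\]

We will also use \emph{tilted} words $\psi_k=(\varepsilon\xi_k,\sqrt{1-\varepsilon^2\|\xi_k\|^2}\,w_k)$, where the $w_k$ are unit vectors. Let $\Xi$ have rows $\xi_k^\top$, and let $Z$ belong to the word $(w_k)$. By \eqref{eq:X}, the upper left block of the matrix of the tilted word is
\begin{equation}\label{eq:tilt}
I-\varepsilon^2\,\Xi^\top Z^{-1}\Xi+O(\varepsilon^4).
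\end{equation}

The following notions apply to either tuner. A \emph{program} in $\R^d$ is a finite list of words and projections $I-ww^\top$ with $\|w\|=1$. We say that such a projection \emph{removes} $w$. The matrix $M(a,\gamma)$ of a program is the ordered product of its word matrices and projections. An \emph{amplitude} is a polynomial $u^\top M(a,\gamma)v$ with real unit vectors $u,v$.

\begin{lemma}\label{lem:impl}
For either tuner and any program, there are words with all $\|\psi_k\|<1$ whose full transition matrices converge to $\operatorname{diag}(M,0)$, uniformly for $(a,\gamma)$ in compact subsets of $[0,1)\times(0,2]$.
\end{lemma}

\begin{proof}
The matrix of the one-term word $w/\sqrt2$ fixes $w^\perp$. It multiplies $w$ by $\lambda=1-\gamma/2$ for HB, and by $\lambda=1-\gamma/2+a\beta\gamma^2/4$ for NA. In both cases
\begin{equation}\label{eq:pulse}
0\le\lambda\le1-3\gamma/8 .
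\end{equation}
So many copies of this word approximate the removal of $w$. Make this replacement for each projection, and slightly shorten all vectors of norm one. Then insert $t$ zero regressors before and after every word. Each such pause has transition matrix $\operatorname{diag}(I,a^tI)$, which tends to $\operatorname{diag}(I,0)$ as $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:progress}]
Here $\|L_a\|\le zc$. Thus $B=L_a(2cI-L_a)^{-1}$ is strictly lower triangular and has norm at most $t=z/(2-z)$. In \eqref{eq:X}, replace $Y$ by
\[
Y(\zeta)=c\,(I-\zeta B/t)(I+\zeta B/t)^{-1},\qquad|\zeta|<1 .
\]
As a Cayley transform of a contraction, it satisfies $Y+Y^*\succeq0$. The matrix $Z$ remains triangular with diagonal $1/\gamma$. By \eqref{eq:energy}, $X(\zeta)$ is a holomorphic family of contractions. Since $Y(0)=cI$ and $Y(t)=cI-L_a$, it passes through $G_k(\gamma)$ and $X_k$. Both inequalities now follow from (F1), because $(1+t)/(1-t)=1/(1-z)$.

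For sharpness, take a tilted word with scalar $\xi_k$, and remove all coordinates except the first before and after it. Write $Z_a$ and $Z_0$ for the matrices of $(w_k)$ under HB and GD. By \eqref{eq:tilt} and Lemma \ref{lem:impl}, every quotient
\begin{equation}\label{eq:quot}
\xi^\top Z_a^{-1}\xi\,\big/\,\xi^\top Z_0^{-1}\xi,\qquad 0\ne\xi\in\R^\ell,
\end{equation}
is a limit of quotients $D(X_k)/D(G_k(\gamma))$ of actual regressors.

For both matrices $Y+Y^*\succeq2c(1-z)I$. By \eqref{eq:energy}, $Z^{-1}$ and $Z^{-1}\Psi$ are bounded independently of $\ell$, where $\Psi$ has rows $w_k^\top$. Consequently, if $\xi\in\C^\ell$, $\|\xi\|^2=\ell$ and $Z\xi=\lambda\xi+\Psi y+e$, with fixed $\lambda\neq0$ and bounded $\|y\|,\|e\|$, then
\begin{equation}\label{eq:approx}
\xi^*Z^{-1}\xi=\ell/\lambda+O(\sqrt\ell).
\end{equation}
Fix a small $\omega>0$. Summing geometric series gives, for a constant $C$,
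\[
\frac1\gamma+\sum_{j=1}^k(1-a^j)e^{-i\omega j}=\lambda_a+Ce^{-i\omega k}+O(a^k),\qquad
\lambda_a=\frac1\gamma+\frac1{e^{i\omega}-1}-\frac a{e^{i\omega}-a}.
\]
We have $\re\lambda_0=c$. As $\omega\to0$, $\re\lambda_a\to c(1-z)$ and $|\lambda_a/\lambda_0|\to1$.

\textbf{Case 1}: $w_k=(\cos\omega k,\sin\omega k)$ and $\xi_k=1$. Then \eqref{eq:approx} applies with $\lambda=\re\lambda_a$. Letting $\ell\to\infty$ and then $\omega\to0$, the quotient \eqref{eq:quot} tends to $1/(1-z)$.

\textbf{Case 2}: $w_k$ is constant and $\xi_k=e^{i\omega k}$. Then \eqref{eq:approx} applies with $\lambda=\lambda_a$. In the same limit, $\re\xi^*Z_a^{-1}\xi/\re\xi^*Z_0^{-1}\xi\to1-z$. Each of these forms is the sum of its values at the real and imaginary parts of $\xi$. One of those two real vectors therefore gives a quotient \eqref{eq:quot} that is no larger.
\end{proof}

\subsection{Exponential Rates}

The next two lemmas hold for either tuner.

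\begin{lemma}\label{lem:pot}
Let $\I,\rho$ and $\Lambda=\Lambda(\I,\rho)$ be as in \eqref{eq:Lambda}, and put $E=\{(1-\beta)/\rho:\beta\in\I\}$.

(a) If $\|X_k(a,\gamma)\|\le1$ for all $k$ and all complex $|a|\le\rho$, then $\inf_{\beta\in\I}\mu(\beta,\gamma)\le\Lambda\mu_\GD(\gamma)$.

(b) For $0<\sigma<\Lambda$ there is a real polynomial $g$, bounded by $1$ on the unit disc, with $0<|g(0)|<1$ and $|g|<|g(0)|^\sigma$ on $E$.
\end{lemma}

\begin{proof}
The map $s=(1-b)/(1+b)$ takes the disc to the right half-plane, $E$ to $[s_1,s_2]$, and $0$ to $1$. On the slit half-plane let
\[
J(s)=\int_s^\infty\frac{d\tau}{\sqrt{(\tau^2-s_1^2)(\tau^2-s_2^2)}} .
\]
The increments of $J$ along the slit and along the imaginary axis are purely imaginary. Hence $\re J$ is single-valued, and the function in (F2) is $U=\re J/J(s_2)$. Substituting $\tau=s_2/t$ gives $U(0)=J(1)/J(s_2)=1/\Lambda$.

(a) Choose unit vectors with $u^\top G_k(\gamma)v=\|G_k(\gamma)\|$, and apply (F2) to $g(b)=u^\top X_k(\rho b,\gamma)v$. This gives
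\[
\int-\tfrac1k\log\|X_k(\rho b,\gamma)\|\,d\nu(b)\le-\tfrac1k\log\|G_k(\gamma)\|.
\]
The integrand is nonnegative. The claim follows from Fatou's lemma, $\|\Phi_k\|\ge\|X_k\|$ and $\nu(E)=1/\Lambda$.

(b) Fix $\varepsilon>0$. By Dini's theorem, truncating the kernel in (F2) at a large height leaves its $\nu'$-integral above $1-\varepsilon$ on $E$. The truncated kernel is continuous on $E\times E$, and the original kernel is continuous in $t$ at $b=0$. Approximate $\nu'$ weakly by $\delta\sum_j\delta_{t_j}$, with finitely many $t_j\in E$ and equal weights $\delta$. For a close enough approximation, $g(b)=\prod_j(b-t_j)/(1-t_jb)$ satisfies
\[
-\delta\log|g|>1-2\varepsilon\ \text{ on }E,\qquad 0<-\delta\log|g(0)|<1/\Lambda+\varepsilon .
\]
For small $\varepsilon$ this gives $|g|<|g(0)|^\sigma$ on $E$. Replace $g$ by a Fej\'er mean of high order. These means preserve $g(0)$ and the bound $1$, and converge uniformly on $E$.
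\end{proof}

\begin{lemma}\label{lem:reg}
Let $\K\subset[0,1)\times(0,2]$ be compact, $\sigma>0$, and $\alpha_0=(1+3\sigma/\min_\K\gamma)^{-1}$. Let $f=\sum_jc_jA_j$ be a finite real combination of amplitudes in $\R^d$ with $\sum_j|c_j|\le1$. Suppose that, for some $R\ge1$,
\begin{equation}\label{eq:sep}
|f|\le e^{-\sigma R}\ \text{ on }\K,\qquad |f(0,\alpha)|>8e^{-R}\ \text{ for }\alpha_0\le\alpha\le2 .
\end{equation}
Then for each $n\ge d+3$ there is a periodic PE regressor with $0<\mu^*_\GD<\infty$ and $\mu(1-a,\gamma)\ge\sigma\mu_\GD^*$ for all $(a,\gamma)\in\K$.
\end{lemma}

\begin{proof}
Write $A_j=u_j^\top M_jv_j$, and let these programs act on $W$ in $\R^{d+2}=\operatorname{span}(e_1,e_2)\oplus W$. First remove a basis of $W$. Then, for each $j$, choose $\tau$ with $\sin^2\tau=|c_j|/2$ and do the following:
\begin{enumerate}
\item remove $\cos\tau\,v_j-\sin\tau\,e_1$;
\item run the $j$th program;
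\item remove $\cos\tau\,u_j-\operatorname{sgn}(c_j)\sin\tau\,e_2$, and then a basis of $W$.
\end{enumerate}
All bases are orthonormal. On $\operatorname{span}(e_1,e_2)$ these three steps act as
\[
\Big(1-\frac{|c_j|}2\Big)\begin{pmatrix}1&0\\c_jA_j/2&1\end{pmatrix}.
\]
Finally remove $e_1$, $(e_1-e_2)/\sqrt2$ and $e_2$, in this order. The whole program has range in $\R e_1$ and maps $e_1$ to $(Pf/4)e_1$, where $P=\prod_j(1-|c_j|/2)\in[1/2,1]$. Its spectral radius thus lies between $|f|/8$ and $|f|/4$.

For each remaining coordinate vector $e$ of $\R^n$, append $L=\lceil3\sigma R/\min_\K\gamma\rceil$ copies of the one-term word $e/\sqrt2$. By \eqref{eq:pulse}, these coordinates are multiplied by at most $e^{-9\sigma R/8}$ on $\K$. By \eqref{eq:sep}, the spectral radius is now below $e^{-\sigma R}$ on $\K$ and above $e^{-R}$ on $\{0\}\times[\alpha_0,2]$.

The spectral radius is continuous, so the construction of Lemma \ref{lem:impl} gives a word, of some length $T$, whose full transition matrix satisfies both strict inequalities. Repeat this word periodically. At $a=0$ its transition matrix is block triangular with diagonal blocks $G_T(\alpha)$ and $0$. Hence $\mu\ge\sigma R/T$ on $\K$, and $\mu_\GD(\alpha)\le R/T$ for $\alpha\ge\alpha_0$.

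For $\alpha<\alpha_0$, one period of GD multiplies the last coordinate by exactly $(1-\alpha/2)^L\ge e^{-\alpha_0L}\ge e^{-R}$. Thus $\mu_\GD^*\le R/T$. The terms of the word span $\R^n$, so the regressor is PE. Also $\|G_T(\alpha)\|<1$, since a vector whose norm is preserved must be orthogonal to every term.
\end{proof}

We return to HB. We know that amplitudes are bounded by $1$ on $\Omega$, and we need the converse.

\begin{lemma}\label{lem:conv}
If $(a,\gamma)\in\C^2$, $\gamma\ne0$, and every HB amplitude in $\R^3$ has modulus at most $1$ at $(a,\gamma)$, then $(a,\gamma)\in\Omega$.
\end{lemma}

\begin{proof}
A unit vector, followed by $t-1$ zeros and the same unit vector, has amplitude
\begin{equation}\label{eq:two}
(1-\gamma)^2-\gamma^2a^t,\qquad t\ge1 .
\end{equation}
So $|a|\le1$. Also $a\ne1$, because at $a=1$ a constant word of unit vectors has amplitude $1-\ell\gamma$.

Powers of programs are programs, so every program has spectral radius at most one. Let $Q$ be the rotation of $\R^2$ by $\pi/2$. Take the tilted words with $w_k=1$ and tilts $\xi_k\in\R^2$ and $Q\xi_k$. Run them in turn, removing $e_3$ before, between and after them. By \eqref{eq:tilt}, this program acts on $\R^2$ as
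\[
I-\varepsilon^2(C+QCQ^\top)+O(\varepsilon^4),\qquad C=\Xi^\top Z^{-1}\Xi .
\]
The matrix $C+QCQ^\top$ commutes with $Q$. It therefore has the eigenvector $u=(1,i)^\top$, with eigenvalue $u^*Cu=(\Xi u)^*Z^{-1}(\Xi u)$. Letting $\varepsilon\to0$ shows that this number has nonnegative real part. As $\Xi u$ is an arbitrary vector in $\C^\ell$, we obtain $Z+Z^*\succeq0$. That is,
\[
\re c\,\|v\|^2+\tfrac12\Big|\sum_kv_k\Big|^2\ge\re v^*L_av\qquad\text{for all }v\in\C^\ell .
\]
Take $v_k=\zeta^k$ with $|\zeta|=1$, $\zeta\ne1$, and divide by $\ell$. Then
\[
\re c\ge\limsup_{\ell\to\infty}\ \re\sum_{t=1}^{\ell-1}\Big(1-\frac t\ell\Big)(a\bar\zeta)^t .
\]
If $|a|=1$, the choice $\zeta=a$ is a contradiction. So $|a|<1$, and the right side is $\re\big(a\bar\zeta/(1-a\bar\zeta)\big)$. Its supremum over $\zeta$ is $|a|/(1-|a|)$, which gives the inequality defining $\Omega$.
\end{proof}

\begin{lemma}\label{lem:gelfand}
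Let $q(a,\gamma)$ be a real polynomial divisible by $\gamma^2$, with $|q|\le1$ on $\Omega$. For all large $m$, $(q/2)^m$ is a finite real combination $\sum_jc_jA_j$ of HB amplitudes in $\R^3$ with $\sum_j|c_j|\le1$.
\end{lemma}

\begin{proof}
A product of amplitudes $u_2^\top M_2v_2$ and $u_1^\top M_1v_1$ is an amplitude. Indeed, rotate the second program so that $v_2=u_1$, and insert between the programs the matrix $u_1u_1^\top$, which is a product of two projections. So the complex span $\mathcal A$ of the amplitudes is an algebra. It contains $1$, $1-\gamma$ and \eqref{eq:two}, and hence all of $\gamma^2\C[a,\gamma]$.

For $f\in\mathcal A$ let $\|f\|$ be the infimum of $\sum|c_j|$ over representations $f=\sum c_jA_j$. This is submultiplicative. It is a norm because it dominates $\sup_\Omega|f|$. Let $\chi$ be a character of the completion, and put $\gamma_0=\chi(\gamma)$.

\textbf{Case 1}: $\gamma_0=0$. Since $q^2/\gamma^2\in\mathcal A$, we have $\chi(q)^2=\gamma_0^2\,\chi(q^2/\gamma^2)=0$.

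\textbf{Case 2}: $\gamma_0\ne0$. The map $f\mapsto\chi(\gamma^2f)/\gamma_0^2$ is a unital homomorphism on $\C[a,\gamma]$ that agrees with $\chi$ on $\mathcal A$. It is therefore evaluation at a point $(a_0,\gamma_0)$. Every amplitude has $|\chi(A)|\le\|A\|\le1$, so this point lies in $\Omega$ by Lemma \ref{lem:conv}.

In both cases $|\chi(q)|\le1$. By (F3), $\|q^m\|<2^m$ for large $m$. Amplitudes are real polynomials, so we may take real parts of the coefficients in a representation of $q^m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Every complex $a$ with $|a|\le\rho_\gamma$ has $(a,\gamma)\in\Omega$. So (i) follows from Lemma \ref{lem:pot}(a).

For (ii), regard $\gamma$ as a variable and consider
\[
b(a,\gamma)=\frac a{\rho_\gamma}=a\,\frac{w+1}{w-1},\qquad w=\frac2\gamma .
\]
It vanishes at $a=0$, that is, for GD with every gain. Moreover $|b|\le1$ at points of $\Omega$ with $\gamma\ne2$, because the disc $|w-1|<|a||w+1|$ lies in the half-plane $\re w<(1+|a|)/(1-|a|)$.

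We approximate $b$ by polynomials. On $\Omega$ we have $|\gamma|\le2$, and $(a,h\gamma)\in\Omega$ for $0<h<1$. Let $\pi(\gamma)$ be a Taylor polynomial within $\varepsilon$ of $(2+h\gamma)/(2-h\gamma)$ on $|\gamma|\le2$. Then $\hat b=a\pi(\gamma)/(1+\varepsilon)$ is a real polynomial, is bounded by $1$ on $\Omega$, and vanishes at $a=0$. As $h\to1$ and $\varepsilon\to0$, it tends to $b$ uniformly on compact subsets of $[0,1)\times(0,2)$.

Take $g$ from Lemma \ref{lem:pot}(b), and write $|g(0)|=e^{-\eta}$. By continuity, $|g(b)|<e^{-\sigma\eta}$ on a compact neighborhood $\K$ of the prescribed pairs $(1-\beta,\gamma)$. Hence we can fix $\hat b$ and $\delta>0$ with
\[
|g(\hat b)|\le e^{-(1+\delta)\sigma\eta}\quad\text{on }\K .
\]
Let $\alpha_0$ be as in Lemma \ref{lem:reg}, and choose $N$ with $\alpha_0^2e^{\delta N\eta}>64$. Lemma \ref{lem:gelfand} applies to $q=(\gamma/2)^2g(\hat b)^N$. For large $m$, put $f=(q/2)^m$ and $R=(1+\delta)mN\eta$. Then $|f|\le e^{-\sigma R}$ on $\K$, while for $\alpha_0\le\alpha\le2$,
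\[
|f(0,\alpha)|\ge(\alpha_0^2/8)^me^{-mN\eta}>8^me^{-R}.
\]
Lemma \ref{lem:reg} with $d=3$ proves (ii).
\end{proof}

\begin{remark}
The integrand in \eqref{eq:Lambda} is increasing and at least $1$, so $1/s_2\le\Lambda\le F(1)/s_2$. Let $\I=[\beta/2,\beta]$ and $\gamma\le\beta_1(2-\beta_1)/8$. Then $s_1\le s_2/2$, so $F(1)<1.69$, and $7\beta/16\le s_2\le\beta$. Thus $1/\beta\le\Lambda(\I,\rho_\gamma)\le4/\beta$. If instead $\I$ shrinks to a point, $\Lambda\to\infty$. At a single prescribed tuning the speed-up is therefore unbounded, which is why it is measured on an interval.
\end{remark}

\begin{remark}
The regressors in (ii) arise from plants of the type considered in \cite{CA}. Rotate coordinates so that their finitely many values have distinct first entries. Use the first entry as the delayed input, and obtain the others from it by polynomial interpolation. The proof gives no bound on the period, and it does not suggest that such regressors are typical.
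\end{remark}

\section{Main Result 2: Limits for Nesterov's Acceleration}\label{sec:na}

The extra gradient in NA destroys the form \eqref{eq:X}. We use in its place the function $\|x\|^2+\|p\|^2$, which is $\gamma$ times the Lyapunov function of \cite{CA,Gaudio}, at complex parameter values. Define
\[
\rho'_\gamma=(1+2\gamma+4\gamma^2)^{-1/2}.
\]
If $0<\beta<1$ and $\gamma\le\beta(2-\beta)/8$, then $a^2\le1-8\gamma$, and so $a<\rho'_\gamma$. This range contains the NA range of \cite{CA}.

\begin{theorem}\label{thm:na}
(i) If $0<\beta<1$ and $0<\gamma\le\beta(2-\beta)/8$, then for every regressor sequence and every $k$, NA satisfies $\frac13D(G_k(\gamma))\le D(X_k)\le3D(G_k(\gamma))$.

(ii) If $\I=[\beta_1,\beta_2]$ with $0<\beta_1<\beta_2<1$, $0<\gamma\le\beta_1(2-\beta_1)/8$ and $n\ge4$, then
\[
\Lambda(\I,1)\le S_\NA(\I,\gamma)\le\Lambda(\I,\rho'_\gamma).
\]
The lower bound holds already for periodic PE regressors. In particular, $S_\NA(\I,\gamma)\to\Lambda(\I,1)$ as $\gamma\to0$.
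\end{theorem}

\begin{proof}
Orthogonally to $\psi_k$, a step fixes $x$ and multiplies $p$ by $a$. Along $\psi_k$ it is a scalar recursion with $y=\gamma\|\psi_k\|^2\le1/8$ and $r=a((1-\beta y)p-\beta yx)$. We work with these scalar components.

\textbf{Part (i).} In \eqref{eq:ht} replace $x+r$ by $e=x+\zeta r$, with complex $|\zeta|\le2$. The values $\zeta=0$ and $\zeta=1$ give GD and NA. Since $x-r=e-(1+\zeta)r$,
\begin{align*}
|x^+|^2+|p^+|^2&=|x|^2+|r|^2-2y\re\big(\bar e(x-r)\big)+2y^2|e|^2\\
&\le|x|^2+|r|^2+y\big(-\tfrac74|e|^2+6|e||r|\big)\\
&\le(1-y/6)|x|^2+(1+8y)|r|^2 .
\end{align*}
The last step uses $|x|\le|e|+2|r|$ and $\frac{19}{12}|e|^2-\frac{20}3|e||r|+\frac{22}3|r|^2\ge0$. By the Cauchy--Schwarz inequality,
\[
|r|^2\le a^2\Big(|p|^2+\frac{\beta y}{2-\beta y}|x|^2\Big).
\]
Now $(1+8y)a^2\le(2-a^2)a^2\le1$, and $(1+8y)a^2\beta/(2-\beta y)\le2\cdot\frac4{27}\cdot\frac8{15}<\frac16$. Every step is thus a contraction for $|\zeta|\le2$. Fact (F1) with $t=1/2$ gives the factor $3$.

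\textbf{Part (ii), upper bound.} Return to $\zeta=1$, and let $a$ be complex with $|a|\le\rho'_\gamma$. Then $|\beta|^2\le2\re\beta$, so $|1-\beta y|^2+y(1-y)|\beta|^2\le1$. The Cauchy--Schwarz inequality gives $|r|^2\le|a|^2(|p|^2+\frac y{1-y}|x|^2)$. The identity in part (i) gives
\[
|x^+|^2+|p^+|^2\le(1-2y+4y^2)|x|^2+(1+2y+4y^2)|r|^2 .
\]
Since $4y+1/(1-y)\le2$, we obtain for the full vectors
\begin{equation}\label{eq:lyap}
\|x_{k+1}\|^2+\|p_{k+1}\|^2\le\|x_k\|^2+(|a|/\rho'_\gamma)^2\|p_k\|^2 .
\end{equation}
Hence $\|X_k(a,\gamma)\|\le1$, and Lemma \ref{lem:pot}(a) applies.

\textbf{Part (ii), lower bound.} We use programs in $\R^1$. The one-term word $\sqrt h$ has amplitude $A(h)=1-\gamma h+a\beta\gamma^2h^2$, and from $(x,p)=(1,0)$ it leaves $p=(1-a\beta)\gamma h+O(h^2)$. Follow it by $t-1$ zeros and by $\sqrt{h'}$. The resulting amplitude is quadratic in each of $h$ and $h'$, and its coefficient of $hh'$ is
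\[
\gamma^2-\gamma^2(1-a\beta)a^t .
\]
The coefficient of $hh'$ in the amplitude $A(h)A(h')$ is $\gamma^2$. The linear and quadratic coefficients of a quadratic are combinations of its values at $0,\frac12,1$, with weights $(-3,4,-1)$ and $(2,-4,2)$. So for every $t\ge0$, $\gamma^2(1-a\beta)a^t$ is a combination of amplitudes with total absolute weight at most $128$. For $t=0$ we use the quadratic coefficient of $A$.

Let $0<\sigma<\Lambda(\I,1)$, and take $g$ from Lemma \ref{lem:pot}(b) with $\rho=1$. Write $|g(0)|=e^{-\eta}$, and choose $\delta>0$ with $|g|\le e^{-(1+\delta)\sigma\eta}$ on $E$. All coefficients of $g^N$ have modulus at most one. Therefore
\[
f(a,\gamma)=\frac{\gamma^2(1-a\beta)\,g(a)^N}{128\,(N\deg g+1)}
\]
is a combination of amplitudes with total absolute weight at most one. For large $N$ it satisfies \eqref{eq:sep} with $R=(1+\delta)N\eta$ and $\K=E\times\{\gamma\}$. Lemma \ref{lem:reg} with $d=1$ completes the proof.
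\end{proof}

The progress bounds also settle which regressors allow learning at all.

\begin{corollary}
Let $0<\beta<1$ and $0<\gamma\le\beta(2-\beta)/8$. For any regressor sequence, bounded or not, and for either tuner, $\Phi_k\to0$ if and only if $G_k(\gamma)\to0$.
\end{corollary}

\begin{proof}
Write $X_{k,j}$ and $G_{k,j}$ for the matrices of the sequence started at time $j$. By Theorems \ref{thm:progress} and \ref{thm:na}(i), if one of $\inf_{k\ge j}\|X_{k,j}\|$ and $\inf_{k\ge j}\|G_{k,j}\|$ tends to $1$ as $j\to\infty$, so does the other. Every GD step is invertible. So is every tuner step, because $x_k+r_k=x_{k+1}+p_{k+1}$ and $(x_k,r_k)$ determines $p_k$. In that event, therefore, neither $\Phi_k$ nor $G_k$ tends to zero. It remains to show that the event occurs whenever one algorithm fails.

If GD fails, the error norm of some trajectory decreases to a positive limit, so $\inf_{k\ge j}\|G_{k,j}\|\to1$.

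Suppose the tuner fails. Inequality \eqref{eq:lyap} holds for HB too, since $|r|=|a||p|$. It shows that the steps are contractions, and that some trajectory has $p_k\to0$ while $\|x_k\|$ tends to a positive limit. Then $\|X_{k,j}x_j\|\ge\|x_k\|-\|p_j\|$ gives $\inf_{k\ge j}\|X_{k,j}\|\to1$.
\end{proof}

\begin{remark}
The NA construction uses explicit linear combinations and needs no Banach algebra. In return it reaches only $\Lambda(\I,1)$. We do not determine $S_\NA$ at fixed $\gamma$, and we do not claim that the factor $3$ is sharp.
\end{remark}

\section{Numerical Values}\label{sec:num}

\subsection{Progress}

The simulations in \cite{CA} use $\beta=1/2$ and $\gamma\approx3/32$. At $\gamma=3/32$ we have $z=6/61$. On every regressor and at every time, the progress of HB is then at most $61/55\approx1.11$ times that of GD with gain $\gamma$. The GD baseline in those simulations has half this gain.

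\subsection{Rates}

The table evaluates \eqref{eq:Lambda} for $n\ge6$. The NA bounds are rounded outward.
\begin{center}
\begin{tabular}{cccc}
$\I$ & $\gamma$ & $S_\HB$ & $S_\NA$\\\hline
$[0.5,\,0.6]$ & $3/32$ & $\approx4.7$ & between $4.3$ and $4.8$\\
$[0.01,\,0.02]$ & $0.001$ & $\approx174$ & between $166$ and $175$
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:conc}

We have compared two high-order tuners with normalized gradient descent on common noise-free data, for $0<\beta<1$ and $\gamma\le\beta(2-\beta)/8$. At equal gain, the tuners learn from the same regressor sequences as GD, and their finite-horizon progress differs from it by a bounded factor. Their exponential rates can nevertheless exceed that of the best constant-gain GD by a factor of order $1/\beta$ throughout $[\beta/2,\beta]$, and by no more. For HB the progress constants are exact from three parameters on, and the speed-up is exact from six. The exact NA constants, the speed-up in lower dimensions, and the period needed for a given speed-up remain open.

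\end{document}
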